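# Constant-Factor Planning for Poisson Errand Streams from a Deterministic Solver and a Load Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that receives errands in independent Poisson streams and pays a weighted cost for the time they wait. It serves them with macro actions that start and end at a home state. Each macro has a deterministic effect and a random duration whose second moment is at most $\kappa$ times its squared mean. The set of macros is otherwise an arbitrary finite set.

We turn any $\alpha$-approximate solver for the deterministic problem of choosing one macro into a policy for the whole stream. For $0<\epsilon\le1$, its average cost is $O(\kappa/\epsilon^2)$ times the optimal cost at $\alpha(1+\epsilon)$ times the arrival rates. The constant does not depend on the number of errand types, their rates and priorities, or the macros. For planners confined to the solver's proposals, the load factor cannot in general be brought below $\alpha$.

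When every macro takes one step, a greedy rule achieves the same bound against fractional schedules that know the future. It follows that oldest-cell-first scheduling of an input-queued switch, under any Poisson traffic of load $\rho<1$, has mean delay $O((1-\rho)^{-3})$, whatever the number of ports.

## Introduction

Picture a mail-room robot whose work never ends. While it is out on one round, more packages come in, some urgent and some routine. Long rounds use its time well, but they strand urgent packages that arrive just after it leaves. The best route for today's packages may depend on which ones will turn up tomorrow.

Lane and Kaelbling (2002) addressed a single batch of such deliveries. They hid the noise of navigation inside macro actions and passed what remained to a traveling salesman solver. They also proposed a broader program, in which good solvers for deterministic optimization problems would be put to work inside stochastic planners. Their motivating scenario has requests arriving over time, but their analysis does not. Macros cannot hide this second kind of randomness, and it turns the problem into a Markov decision process (MDP) with infinitely many states.

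In this paper we carry out that program for Poisson arrivals, linear waiting costs, and macros that return home with a deterministic effect. The planner gives each waiting errand a prize equal to the cost it has run up so far. It then asks a deterministic solver for a macro that collects prizes quickly. If the solver is $\alpha$-approximate, we prove

$$
\text{planner's cost at rates }\lambda\;\le\;\frac{166\,\kappa}{\epsilon^2}\times\text{optimal cost at rates }\alpha(1+\epsilon)\lambda ,
$$

where $\kappa$ measures the variability of macro durations. With an exact solver, an arbitrarily small margin in load therefore suffices for a constant factor in cost. We make no claim at equal loads.

The proof uses no property of routes or distances. It applies equally when macros are vehicle tours, matchings in a packet switch, or sets of non-interfering radio links. Its main step is an exchange inequality for Poisson processes, which compares errands with arbitrarily dependent waiting times to a thinner stream that runs backward in time.

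## Formal Development

This section defines the macros, the errand domain, the cost criterion, and the planner.

### Markov Decision Processes and Macros

A *macro*, or option (Sutton, Precup, & Singh 1999), is a policy in an underlying MDP that is invoked as one action. Our macros begin and end at a common home state. They form a finite set $\mathcal O$, which may be exponentially large and given implicitly.

There are $k$ types of errand. Macro $o$ has a *capacity* $n_o(i)\in\{0,1,\dots,\infty\}$ for each type $i$. A *job* is a pair $(o,S)$, where $S$ is a set of errands containing at most $n_o(i)$ of each type $i$.

Each execution of $o$ lasts a positive integer number of steps $\Delta_o$, drawn independently of the arrivals and of all earlier events. We write $\ell_o=\mathrm E\Delta_o$ and fix $\kappa\ge1$ such that

$$
\mathrm E\Delta_o^2\le\kappa\,\ell_o^2\qquad\text{for all }o\in\mathcal O. \tag{1}
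$$

The *deterministic abstraction* of the domain retains only the capacities and the lengths $\ell_o$.

### Domain Description

The system starts empty. At the start of each step $t=0,1,\dots$, a Poisson number of errands of type $i$ arrives, with mean $\lambda_i>0$. These numbers are independent over types and steps. Type $i$ has priority weight $w_i>0$. We write $w_e$ for the weight of errand $e$, $w(S)$ for the weight of a set, and

$$
\Lambda=\sum_i\lambda_iw_i .
$$

An agent that is home at step $t$ sees the arrivals so far. It either waits one step or launches a job $(o,S)$ made of pending errands. A job cannot be interrupted. At time $t+\Delta_o$ the agent is home again and the errands of $S$ are complete. A *policy* may use randomness and the entire past, but not the future.

### Optimality Criterion

Each step costs the total weight of the errands that have arrived and are not complete. An errand that arrives at $a$ and is completed at $b$ thus costs $w_e(b-a)$. Let

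$$
J^\pi(\lambda)=\limsup_{H\to\infty}\frac1H\,\mathrm E[\text{cost of steps }0,\dots,H-1],
\qquad J^*(\lambda)=\inf_\pi J^\pi(\lambda).
$$

A domain has *unit macros* if every $\Delta_o=1$. For these domains we use a stronger benchmark. A *fractional schedule* for $N$ steps knows all arrivals in advance. At each step $n$ it chooses a probability distribution over jobs made of errands that have already arrived.

Let $x_{e,n}$ be the probability that errand $e$ is included at step $n$. We require $\sum_nx_{e,n}\le1$. The errand costs $w_e$ at every step $n<N$, from its arrival on, at which $\sum_{n'<n}x_{e,n'}<1$. Let $J^{\mathrm{fr}}(\lambda)$ be the limit superior of the expected minimum cost divided by $N$.

Every errand is pending for at least one step, so $J^*(\lambda)\ge\Lambda$. For unit macros, $J^*(\lambda)\ge J^{\mathrm{fr}}(\lambda)\ge\Lambda$.

### Planning with a Deterministic Solver

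Suppose that finitely many errands carry nonnegative prizes, and let $\Pi(S)$ be the total prize of $S$. For $\alpha\ge1$, an *$\alpha$-solver* returns a finite list of jobs with the following property. For every job $(o,S)$ with $\Pi(S)>0$, some listed job $(o',S')$ satisfies

$$
\ell_{o'}\le\alpha\,\ell_o
\qquad\text{and}\qquad
\frac{\Pi(S')}{\ell_{o'}}\ge\frac1\alpha\cdot\frac{\Pi(S)}{\ell_o}. \tag{2}
$$

For example, take an $\alpha_0$-approximation for maximizing prize within a length budget. Running it on a geometric sequence of budgets with ratio $1+\eta$ gives an $\alpha_0(1+\eta)$-solver.

Figure 1 gives the planner. It calls the solver once per step, and the only statistic of the arrivals that it needs is $\Lambda$.

> 1. **Dispatch (at every step $t$, wherever the agent is):**
>    - (a) Give each unassigned errand $e$, with arrival time $a_e$, the prize $w_e(t-a_e)$.
>    - (b) Call the solver. Take the listed job $(o,S)$ with the largest *index* $\Pi(S)/\ell_o-\kappa\Lambda\ell_o$.
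>    - (c) If there is such a job and its index is positive, then with probability $(1-\epsilon/8)/\ell_o$ append it to the *agenda* and mark its errands as assigned.
> 2. **Execution:** Whenever the agent is home and the agenda is not empty, remove the oldest job and launch it.

*Figure 1: The planner, with parameter $0<\epsilon\le1$.*

Unit macros need no agenda. The *greedy rule* gives the same prizes to all pending errands. At each step it launches any job whose prize is at least $1/\alpha$ of the maximum. It uses neither $\epsilon$ nor the arrival rates.

## Analysis of Algorithm

Both theorems concern the domain defined above. They hold for all positive rates and weights, all $\alpha\ge1$, and all $0<\epsilon\le1$.

**Theorem 1** *If the macros satisfy (1), the planner of Figure 1 with an $\alpha$-solver satisfies*

$$
J^{\mathrm{planner}}(\lambda)\le\frac{166\,\kappa}{\epsilon^2}\;J^*\big(\alpha(1+\epsilon)\lambda\big).
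$$

**Theorem 2** *With unit macros, the greedy rule satisfies*

$$
J^{\mathrm{greedy}}(\lambda)\le\frac{49}{\epsilon^2}\;J^{\mathrm{fr}}\big(\alpha(1+\epsilon)\lambda\big).
$$

The total prize that the planner collects is at most its waiting cost. We will show that if its waiting cost were large, still more prize would have been on offer. The obstacle is that the waiting errands are the ones the planner has passed over, so their joint distribution is unknown. We avoid describing it by proving an inequality for *every* assignment of waiting times.

We may assume that the right-hand sides in the theorems are finite. Throughout, let

$$
\mu=\alpha(1+\epsilon),\qquad q=\lceil 8\alpha/\epsilon\rceil,\qquad c=1+\frac q\mu,\qquad \gamma=\frac cq=\frac1q+\frac1\mu .
$$

We have $q/\mu\le(8+\epsilon)/(\epsilon(1+\epsilon))\le 8/\epsilon$ and $1/(1+\epsilon)\le1-\epsilon/2$. Hence

$$
c\le\frac9\epsilon,\qquad \alpha\gamma\le1-\frac{3\epsilon}8 . \tag{3}
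$$

The horizon will be $H=qN$, and $o(H)$ refers to $N\to\infty$ with the domain fixed. Cumulative costs are nondecreasing, so these horizons suffice.

### An Exchange Inequality

We begin with a fact about sequences.

**Lemma 1** *Let $c>1$, and let $h,g:\mathbb Z\to[0,\infty)$ have finite support. Suppose that for each $a$ with $h(a)>0$ there is an integer $T\ge h(a)$ such that*

$$
g(a+j)\ge h(a)-T+c\,(j+1)\qquad\text{for }j=0,\dots,T .
$$

*Then $\sum_ah(a)\le\frac1{c-1}\sum_tg(t)$.*

**Proof:** Fix a real $z\ge0$, and put

$$
n=\lfloor z\rfloor+1,\qquad A_z=\{a:h(a)>z\},\qquad B_z=\{t:g(t)>cz\}.
$$

Take $a\in A_z$ and its integer $T$. Since $T>z$, the interval $I=\{a+n,\dots,a+T\}$ has $L=T-n+1\ge1$ elements. Also $T-h(a)<T-z\le L$.

At the $r$-th element of $I$, the hypothesis gives $g>c(n+r)-L$. This exceeds $cz$ whenever $r\ge L/c$. So $B_z$ contains a final segment of $I$ that omits fewer than $L/c$ elements. The number omitted is less than $1/(c-1)$ times the length of the segment.

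That segment lies in a maximal run $K$ of consecutive integers of $B_z$. Therefore $a+n$ lies either in $K$ or among the $\lfloor |K|/(c-1)\rfloor$ integers just before $K$. The map $a\mapsto a+n$ is injective, so summing over runs gives

$$
|A_z|\le\frac c{c-1}\,|B_z| .
$$

Now integrate over $z$, using $\int_0^\infty|A_z|\,dz=\sum h$ and $\int_0^\infty|B_z|\,dz=\frac1c\sum g$. □

A *ramp* is a triple $(i,a,d)$, where $i$ is a type and $0\le a\le d<H$ are integers. Its *height* at an integer time $t$ is $w_i(t-a)$ if $a\le t\le d$, and zero otherwise. It records the prize of an errand that arrives at $a$ and is assigned at $d$.

A real function $f$ on finite multisets of ramps is *monotone* if it does not increase when a ramp is deleted, or when $(i,a,d)$ is replaced by $(i,a,t)$ with $a\le t\le d$.

Let $X$ and $Y$ be finite multisets of (type, time) pairs with times in $\{0,\dots,H-1\}$. We call their members *forward* and *backward* points, respectively. Each point may choose one ramp, or decline and earn nothing.

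- A forward point $(i,a)$ may choose any ramp $(i,a,d)$. It earns $w_i(d-a)$.
- A backward point $(i,d)$ may choose any ramp $(i,a,d)$. It earns $c\,w_i(d-a+1)$.

Let $M(X,Y)$ be the maximum, over all joint choices, of the total earnings minus $f$ of the chosen ramps. Let $P_s$ denote a random multiset in which each pair $(i,t)$ has an independent Poisson multiplicity with mean $s\lambda_i$.

**Lemma 2** *For every monotone $f$,*

$$
\mathrm E\,M(P_1,\emptyset)\le\mathrm E\,M(\emptyset,P_{1/(c-1)}).
$$

**Proof:** Fix $X$ and $Y$, and define the gains from one extra point:

$$
\begin{aligned}
h_i(a)&=M(X+(i,a),\,Y)-M(X,Y),\\
g_i(t)&=M(X,\,Y+(i,t))-M(X,Y).
\end{aligned}
$$

Both are nonnegative, because the extra point can decline. Both are at most $c\,w_iH$, because its ramp can be deleted.

Suppose that $h_i(a)>0$. In an optimal choice for $(X+(i,a),Y)$, the extra point must then take some ramp $(i,a,a+T)$. Deleting that ramp shows that $h_i(a)\le w_iT$.

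For $0\le j\le T$, we can instead shorten the ramp to $(i,a,a+j)$ and hand it to an extra backward point $(i,a+j)$. All other choices stay as they are, and $f$ does not increase. Thus

$$
g_i(a+j)\ge h_i(a)-w_iT+c\,w_i(j+1).
$$

Apply Lemma 1 to $h_i/w_i$ and $g_i/w_i$, extended by zero. For every $X$, $Y$ and $i$, it gives

$$
\sum_ah_i(a)\le\frac1{c-1}\sum_tg_i(t). \tag{4}
$$

For $0\le\tau\le1$, let $X$ and $Y$ be independent, with the laws of $P_{1-\tau}$ and $P_{\tau/(c-1)}$. Put $\varphi(\tau)=\mathrm E\,M(X,Y)$.

If $Z$ is Poisson with mean $m$ and $F$ has bounded increments, termwise differentiation gives $\frac{d}{dm}\mathrm EF(Z)=\mathrm E[F(Z+1)-F(Z)]$. The function $M$ depends on finitely many independent Poisson counts and has bounded increments. So $\varphi$ is continuous on $[0,1]$, and in the interior

$$
\varphi'(\tau)=\sum_i\lambda_i\,\mathrm E\Big[\frac1{c-1}\sum_tg_i(t)-\sum_ah_i(a)\Big].
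$$

By (4) this is nonnegative. Hence $\varphi(0)\le\varphi(1)$. □

### Comparison with the Optimal Policy

Fix $\beta\ge0$. Given a multiset of ramps, let $V_o(t)$ be the largest total height at time $t$ of a submultiset that respects the capacities of $o$. Define the *price* of time $t$ by

$$
\theta_t=\max\Big\{0,\ \max_{o}\Big(\frac{V_o(t)}{\ell_o}-\beta\ell_o\Big)\Big\}.
$$

Then $\theta_t=0$ outside $\{0,\dots,H-1\}$, and for every $o$ and every integer $t$,

$$
V_o(t)\le\ell_o\theta_t+\beta\ell_o^2 . \tag{5}
$$

The function $f=\gamma\sum_t\theta_t$ is monotone, and we use it from now on.

**Lemma 3** *Let errands arrive at rates $\lambda$. Give each errand $e$ arriving before $H$ a ramp of its type from $a_e$ to some $d_e<H$. The times $d_e$ may depend in any way on the arrivals and on other randomness. Let $C=\sum_ew_e(d_e-a_e)$, and let $\theta_t$ be the prices of these ramps.*

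*(a) Under (1),*

$$
\mathrm E\Big[C-\gamma\sum_t\theta_t\Big]\le\Big(c(1+\kappa)+\frac{2\gamma\beta}{\mu\Lambda}\Big)J^*(\mu\lambda)\,H+o(H).
$$

*(b) With unit macros and $\beta=0$,*

$$
\mathrm E\Big[C-\gamma\sum_t\theta_t\Big]\le2c\,J^{\mathrm{fr}}(\mu\lambda)\,H+o(H).
$$

**Proof:** The left side is at most $\mathrm E\,M(P_1,\emptyset)$. By Lemma 2 it suffices to bound $\mathrm E\,M(\emptyset,Y)$ for $Y=P_{1/(c-1)}$.

Fix optimal ramps as a function of $Y$. For the rest of this proof, $\theta_t$ denotes their prices. Put $v_e=w_e(d-a+1)$ if the backward point $e$ chooses a ramp from $a$ to $d$, and $v_e=0$ if it declines. Then

$$
M(\emptyset,Y)=c\,\Big(\sum_ev_e-\frac1q\sum_t\theta_t\Big). \tag{6}
$$

*Reversing time.* For every integer $n\ge0$, define a block of $q$ times and its total price:

$$
D_n=\{H-q(n+1),\dots,H-qn-1\},\qquad\Theta_n=\sum_{t\in D_n}\theta_t .
$$

Regard a backward point $e$ with time in $D_n$ as an errand that arrives at step $n_e=n$ of a *reference system*. Since $q/(c-1)=\mu$, this system receives independent Poisson arrivals at rates $\mu\lambda$ during steps $0,\dots,N-1$.

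Let $e$ have a ramp from $a$ to $d$, and let $t\in D_m$ with $m>n_e$. Then $t<d$, so the height of the ramp at $t$ is at least $w_e(t-a)$. This remains true if $t<a$. Moreover $d-t+1\le q(m-n_e+1)$. Therefore

$$
v_e\le(\text{height of }e\text{ at }t)+q\,w_e(m-n_e+1). \tag{7}
$$

Since $a\ge0$, we also have

$$
v_e\le q\,w_e(N-n_e). \tag{8}
$$

Both inequalities hold trivially for a point that declines, taking its height to be zero.

Now let $(o,S)$ be a job whose errands have arrived by reference step $n$, and let $j\ge1$. Sum (7) over $S$ with $m=n+j$, apply (5), and average over $t\in D_{n+j}$:

$$
\sum_{e\in S}v_e\le\frac{\ell_o}q\,\Theta_{n+j}+\beta\ell_o^2+q\sum_{e\in S}w_e(n-n_e+1+j). \tag{9}
$$

*Part (a).* Run any policy $\pi$ with $J=J^\pi(\mu\lambda)<\infty$ in the reference system. Its random choices and macro durations use randomness independent of $Y$. Let $G_N$ be its cost over the first $N$ steps. Below, $\sum_{\text{jobs}}$ ranges over the jobs $(o,S)$ that it launches at steps $n<N$.

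Average (9) over $j\ge1$ with weights $\Pr(\Delta_o\ge j)/\ell_o$. These weights sum to one. The resulting mean of $j$ is $\mathrm E[\Delta_o(\Delta_o+1)]/(2\ell_o)$, which is at most $\kappa\ell_o$. We obtain

$$
\sum_{e\in S}v_e\le\frac1q\sum_{j\ge1}\Pr(\Delta_o\ge j)\,\Theta_{n+j}+\beta\ell_o^2+q\kappa\,\ell_ow(S)+q\sum_{e\in S}w_e(n-n_e+1). \tag{10}
$$

Given $Y$, the numbers $\Theta_m$ are fixed, and each launched job still draws a fresh duration $\Delta$. The sets $\{n+1,\dots,n+\Delta\}$ of different jobs are disjoint. Hence

$$
\mathrm E\Big[\sum_{\text{jobs}}\sum_{j\ge1}\Pr(\Delta_o\ge j)\Theta_{n+j}\ \Big|\ Y\Big]
=\mathrm E\Big[\sum_{\text{jobs}}\sum_{j=1}^{\Delta}\Theta_{n+j}\ \Big|\ Y\Big]\le\sum_t\theta_t .
$$

An errand launched at $n<N$ contributes at least $w_e(n-n_e+1)$ to $G_N$. Any other errand contributes $w_e(N-n_e)$. Using (10) for the former and (8) for the latter in (6), we get

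$$
\mathrm E\,M(\emptyset,Y)\le c\,\mathrm E\Big[q\,G_N+q\kappa\sum_{\text{jobs}}\ell_ow(S)+\beta\sum_{\text{jobs}}\ell_o^2\Big]. \tag{11}
$$

It remains to charge the two sums to the cost of $\pi$. Continue the reference system past step $N$ with fresh arrivals. Fix an integer $L\ge1$, and write $\Delta'=\min(\Delta,L)$ and $\zeta_L=\min_o\mathrm E\Delta'_o/\ell_o$.

The errands of a job cost $w(S)\Delta'$ during its first $\Delta'$ steps. Hence

$$
\zeta_L\,\mathrm E\sum_{\text{jobs}}\ell_ow(S)\le\mathrm E\,G_{N+L}.
$$

Next consider the errands that arrive in steps $n+1,\dots,n+\Delta'$. All of them are still pending at step $n+\Delta'$. Arrivals after $n$ are independent of the decision to launch and of the duration. Given the history at launch, their expected cost through that step is therefore

$$
\mu\Lambda\,\mathrm E[\Delta'_o(\Delta'_o+1)]/2\ \ge\ \mu\Lambda\,\zeta_L^2\ell_o^2/2 .
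$$

Different jobs account for different errands, so

$$
\tfrac12\mu\Lambda\zeta_L^2\,\mathrm E\sum_{\text{jobs}}\ell_o^2\le\mathrm E\,G_{N+L}.
$$

Substitute these two bounds into (11), divide by $H=qN$, and let $N\to\infty$. Then let $L\to\infty$, so that $\zeta_L\to1$ because $\mathcal O$ is finite. The result is

$$
\limsup_{N\to\infty}\frac1H\,\mathrm E\,M(\emptyset,Y)\le\Big(c+c\kappa+\frac{2\gamma\beta}{\mu\Lambda}\Big)J .
$$

Taking the infimum over $\pi$ proves (a).

*Part (b).* Take an optimal $N$-step fractional schedule for the reference arrivals, and let $G_e$ be the cost of errand $e$ in it. Split each value as

$$
v_e=\sum_nx_{e,n}v_e+\Big(1-\sum_nx_{e,n}\Big)v_e .
$$

For the first part, average (9) over the job distribution of step $n$, with $j=1$, $\ell_o=1$ and $\beta=0$. Whenever $x_{e,n}>0$, the errand is pending through step $n$, so $w_e(n-n_e+2)\le2G_e$.

For the second part, use (8). Whenever $\sum_nx_{e,n}<1$, we have $G_e=w_e(N-n_e)$. Together these give

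$$
\sum_ev_e\le\frac1q\sum_t\theta_t+2q\sum_eG_e .
$$

By (6), $M(\emptyset,Y)\le2cq\sum_eG_e$. Taking expectations proves (b). □

### Proofs of the Theorems

For either planner, give each errand the ramp that ends at the step $d_e$ at which it is assigned to a job. If it is not assigned before $H$, put $d_e=H-1$. At each step $t<H$, the nonzero heights of these ramps are exactly the nonzero prizes that the planner uses.

**Proof of Theorem 1:** Write $J=J^*(\mu\lambda)$ and take $\beta=\alpha^2\kappa\Lambda$. By (3), the coefficient in Lemma 3(a) is

$$
c(1+\kappa)+2\kappa\,(\alpha\gamma)\,\frac\alpha\mu\le\frac{18\kappa}\epsilon+2\kappa\le\frac{20\kappa}\epsilon .
$$

*Waiting to be assigned.* Let $I_t$ be the largest listed index at step $t$ if that index is positive, and zero otherwise. By (2), every job with positive prize satisfies

$$
\frac{\Pi(S)}{\ell_o}\le\alpha\,\frac{\Pi(S')}{\ell_{o'}}\le\alpha\,(I_t+\kappa\Lambda\ell_{o'})\le\alpha I_t+\beta\ell_o .
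$$

Hence $\theta_t\le\alpha I_t$.

Let $Q$ be the expected sum of $\kappa\Lambda\ell_o^2$ over the jobs appended before step $H$. The prizes of these jobs total at most $C$. When $I_t>0$, the selected job has $\Pi(S)-\kappa\Lambda\ell_o^2=\ell_oI_t$, and it is appended with probability $(1-\epsilon/8)/\ell_o$. Therefore

$$
\Big(1-\frac\epsilon8\Big)\,\mathrm E\sum_{t<H}I_t\le\mathrm EC-Q .
$$

By (3), $\alpha\gamma\le(1-\epsilon/4)(1-\epsilon/8)$. It follows that $\gamma\,\mathrm E\sum_t\theta_t\le(1-\epsilon/4)(\mathrm EC-Q)$. Lemma 3(a) now gives

$$
\frac\epsilon4\,\mathrm EC+\frac34\,Q\le\frac{20\kappa}\epsilon\,JH+o(H). \tag{12}
$$

*Waiting on the agenda.* For the analysis, draw each job's duration when it is appended, without revealing it to the dispatcher. Let $A_t$ be the duration of the job appended at step $t$, or zero if there is none. Let $U_t$ be the unfinished work just before dispatch at step $t$, including the job in progress. Then

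$$
U_0=0,\qquad U_{t+1}=\max(0,\,U_t+A_t-1).
$$

Given everything drawn before that dispatch, the mean of $A_t$ is at most $1-\epsilon/8$. Also

$$
U_{t+1}^2\le U_t^2+2U_t(A_t-1)+A_t^2+1 .
$$

Take expectations and sum over $t<H$. By (1), $\Lambda\sum_{t<H}\mathrm EA_t^2\le Q$, and so

$$
\Lambda\sum_{t<H}\mathrm EU_t\le\frac4\epsilon\,(Q+\Lambda H). \tag{13}
$$

An errand that arrives at $a$ and is assigned at $d$ is completed at time $d+U_d+A_d$. Furthermore $U_d+A_d\le U_a+\sum_{t=a}^dA_t$. Whether or not $e$ is assigned before $H$, its cost within the horizon is thus at most

$$
w_e(d_e-a_e+1)+w_e\sum_{t=a_e}^{d_e}A_t+w_eU_{a_e}.
$$

We sum each of the three terms over errands and take expectations.

- The first gives $\mathrm EC+\Lambda H$.
- The second gives $\mathrm E\sum_{t<H}A_tW_t$, where $W_t$ is the unassigned weight just before dispatch at step $t$. The conditional mean of $A_t$ is below one, so this is at most $\mathrm E\sum_{t<H}W_t=\mathrm EC+\Lambda H$.
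- The third gives $\Lambda\sum_{t<H}\mathrm EU_t$, because the arrivals at step $t$ are independent of $U_t$.

By (13), the expected cost of the first $H$ steps is at most

$$
2\,\mathrm EC+\frac4\epsilon\,Q+\frac6\epsilon\,\Lambda H .
$$

By (12), the first two terms total at most $160\kappa JH/\epsilon^2+o(H)$. Since $\Lambda\le J$, the theorem follows. □

**Proof of Theorem 2:** Write $J=J^{\mathrm{fr}}(\mu\lambda)$ and take $\beta=0$. Then $\theta_t$ is the largest prize of any job at step $t$. The greedy rule collects at least $\theta_t/\alpha$ at that step, and at most $C$ in all. Thus $\sum_t\theta_t\le\alpha C$. By (3) and Lemma 3(b),

$$
\frac{3\epsilon}8\,\mathrm EC\le\frac{18}\epsilon\,JH+o(H).
$$

The expected cost of the first $H$ steps is $\mathrm EC+\Lambda H$, which is at most $49JH/\epsilon^2+o(H)$. □

The solver's approximation ratio has to appear in the load.

**Proposition 1** *For every integer $\alpha\ge2$ and every $1\le s<\alpha$, there are a domain with unit macros, an $\alpha$-solver, and a rate $\lambda$ such that $J^*(s\lambda)$ is finite, while every planner that launches only listed jobs has infinite average cost at rate $\lambda$.*

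**Proof:** Take one type and one unit macro of capacity $\alpha$. Let the solver list only the job consisting of a single errand of largest prize. This satisfies (2).

Choose $1<\lambda<\alpha/s$. The planner completes at most one errand per step, so its expected backlog grows linearly. A policy that serves up to $\alpha$ errands per step has finite average backlog at rate $s\lambda<\alpha$, by the same squaring argument as in (13). □

## Applications

We give two consequences. The first returns to the office robot. The second concerns a domain whose scaling behavior has long been studied in its own right.

### Office Delivery

Take any finite navigation MDP with a mail room and $k$ other distinct locations, one for each errand type. For two of these $k+1$ locations, let $d(x,y)$ be the least expected travel time from $x$ to $y$. Fix goal-seeking policies that attain these times. We make two assumptions:

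- The times are finite and satisfy $d(x,y)\le\nu\,d(y,x)$.
- The travel time of each leg has second moment at most $\kappa\,d(x,y)^2$.

The function $\bar d(x,y)=\max\{d(x,y),d(y,x)\}$ is then a metric. A macro is a round trip from the mail room through a sequence of distinct locations, of $\bar d$-length at most a range $B\le\infty$. It carries any number of packages for those locations, and they count as complete on its return. The range models a limit on expected battery use, not on worst-case use.

**Corollary 1** *In this domain, for every fixed $\eta>0$ and $0<\epsilon\le1$, the planner can be run with a polynomial-time solver so that*

$$
J^{\mathrm{planner}}(\lambda)\le\frac{166\,\kappa}{\epsilon^2}\,J^*\big((2+\eta)(1+\epsilon)\,\nu\lambda\big),
$$

*where $J^*$ is the optimum over all policies that use these round trips.*

**Proof:** By Minkowski's inequality, a sum of legs satisfies (1).

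Maximizing prize over round trips of $\bar d$-length at most $b$ is an orienteering problem. For each fixed $\eta'>0$, orienteering in a symmetric metric has a polynomial-time $(2+\eta')$-approximation that respects the budget (Chekuri, Korula, & Pál 2012). Run it on budgets that increase from 1 by factors of at most $1+\eta'$ and end at $\min\{B,(k+1)\max\bar d\}$.

A trip of expected duration $\ell$ has $\bar d$-length between $\ell$ and $\nu\ell$. If its prize is positive, some returned trip therefore has expected duration at most $(1+\eta')\nu\ell$ and at least $1/(2+\eta')$ of that prize. For small $\eta'$, this gives (2) with $\alpha=(2+\eta)\nu$. Apply Theorem 1. □

### Scaling to Large Switches

In an $n\times n$ input-queued switch, errands are packets and types are input–output pairs. The macros are matchings, which take one step and serve one packet of each matched pair. All weights are one, so $\Lambda$ is the total arrival rate and $J/\Lambda$ is the mean delay. The *load* $\rho$ is the largest total rate at any input or output.

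The greedy rule with $\alpha=1$ selects a maximum-weight matching, weighting each pair by the age of its oldest packet. This is the oldest-cell-first rule (McKeown *et al.* 1999).

We use one known result, on the *store-and-forward allocation* (Bonald & Proutière 2003; Shah, Walton, & Zhong 2014). Consider finitely many resources of unit capacity, and routes that each use a subset of the resources simultaneously. Divisible jobs of unit size arrive on the routes in independent continuous-time Poisson streams. Suppose that each resource $r$ has load $\rho_r<1$. Then this allocation of service rates respects all capacities, and it has a stationary regime in which the mean number of jobs present is $\sum_r\rho_r/(1-\rho_r)$.

**Corollary 2** *For every $n$ and all independent Poisson traffic of load $\rho<1$, oldest-cell-first has mean delay at most $1764/(1-\rho)^3$. Its long-run average total queue is thus at most $1764\,n/(1-\rho)^3$.*

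**Proof:** Put $\epsilon=(1-\rho)/2$ and $\lambda'=(1+\epsilon)\lambda$. At rates $\lambda'$, every port has load at most $1-\epsilon$, and the total rate is $\Lambda'\le\frac32\Lambda$.

Give each packet of step $t$ an independent uniform arrival time in $[t,t+1)$. Run the store-and-forward allocation from its stationary regime, with the $2n$ ports as resources. Treat the jobs present initially as dummies. The port loads sum to $2\Lambda'$, so the mean number of jobs present is at most $2\Lambda'/\epsilon$.

The service given to packets during $[t,t+1)$ is a fractional matching in a bipartite multigraph, and hence a convex combination of matchings. This defines a fractional schedule. Rounding arrival and completion times to whole steps adds at most two steps per packet. Therefore

$$
J^{\mathrm{fr}}(\lambda')\le\frac{2\Lambda'}\epsilon+2\Lambda'\le\frac{9\Lambda}{1-\rho}.
$$

Theorem 2 multiplies this by $196/(1-\rho)^2$. Finally, $\Lambda\le n$. □

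## Related Work

Lane and Kaelbling (2002) supplied the idea of replacing macros by their expected durations and calling a deterministic solver. Their error bound concerns one fixed batch. Routing under continuing arrivals was studied by Bertsimas and van Ryzin (1991), with guarantees for Euclidean regions in light and heavy traffic.

Domains with unit macros are single-hop switched networks. Maximum-weight rules stabilize such networks whenever that is possible (Tassiulas & Ephremides 1992). They also have optimality properties in heavy-traffic limits of a fixed network (Stolyar 2004; Maguluri & Srikant 2016). The closest general result on queue sizes is by Shah, Walton, and Zhong (2014). They emulate the store-and-forward allocation, at an additive cost that grows with the number of queues. Theorem 2 instead competes with the best schedule for the given weights, at a higher load, with no dependence on the size of the network.

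For the $n\times n$ switch, Shah, Tsitsiklis, and Zhong (2011) posed the problem of the best joint dependence on $n$ and $\rho$. The table lists bounds on the total queue, under Bernoulli or Poisson arrivals.

| Source | Traffic | Order of the bound |
|---|---|---|
| Neely, Modiano, & Cheng (2007) | general | $n\log n/(1-\rho)^2$ |
| Shah, Walton, & Zhong (2014) | general | $n/(1-\rho)+n^3$ |
| Xu & Zhong (2020) | uniform | $n(1-\rho)^{-4/3}\log\max\{n,1/(1-\rho)\}$ |
| Corollary 2 | general | $n/(1-\rho)^3$ |

Corollary 2 has the optimal linear order in $n$ at every fixed load. We know of no earlier published bound that achieves this for all loads and traffic matrices. Its dependence on $1-\rho$ is worse than that of the others, and it does not establish the conjectured order $n/(1-\rho)$.

Comparing against a handicapped optimum follows Kalyanasundaram and Pruhs (2000). Our prices play the role of the dual variables in Anand, Garg, and Kumar (2012). In broadcast scheduling the greedy rule is called longest-wait-first. Against adversarial arrivals it is constant-competitive with a sufficiently large constant speedup, but not with speedups close to one (Edmonds & Pruhs 2005).

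Mari *et al.* (2024) obtain a constant ratio for multi-level aggregation under Poisson arrivals. Lu, Ren, and Liu (2026) study stochastic aggregation with coverage costs. In aggregation problems, service is bought at a price. In our domain, macros compete for one agent's time.

The interpolation in Lemma 2 is in the style of Guerra and Toninelli (2002) and its Poisson form in Franz and Leone (2003). The count in Lemma 1 is a one-sided covering argument of the classical kind, and (13) is the usual second-moment workload bound (Kingman 1962). Our contribution to the method is the exchange of forward for backward points, and its use with an optimal policy run in reversed, stretched time.

## Conclusions

For independent Poisson errands with linear waiting costs, a solver for the deterministic abstraction is enough to plan for the entire stream. The two sources of error enter separately. The solver's ratio $\alpha$ determines the load at which we compare. The variability $\kappa$ of the macro durations affects only the cost factor.

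Several questions remain open. We do not know whether $\epsilon^{-2}$ is the best dependence on the load margin. Our macros return to a common state and have deterministic effects, and we do not bound the loss from restricting an underlying MDP to a given set of them. Errands with several dependent stages are also outside the model. Lemma 2 holds for every monotone function of ramps, so it may be useful in these wider settings.
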